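# Optimal rates for the blind separation of stationary time series with doubling spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** In second order blind source separation, $p$ observed time series are linear mixtures of $p$ latent uncorrelated stationary series. The available theory for SOBI and its refinements is mostly a root-$T$ theory. The information about the share of source $j$ in the estimate of source $i$ is, however, $J_{ij}=\operatorname{tr}(C_i^{-1}C_j)$, where $C_i$ is the $T\times T$ covariance matrix of source $i$, and this may grow like any power of $T$. We consider a fixed number of sources that are Gaussian, or MA($\infty$) with regular innovations. We construct a single estimate, with no lags or other tuning parameters to choose, that attains the rate $J_{ij}^{-1/2}$ for every pair. It does so whenever the spectral measures are doubling and no two spectral densities are proportional on the set where all are positive. No estimate is uniformly faster, even if the source distributions are known. The result covers long memory, spectral zeros of unknown order and location, and fractal spectra, and it needs no smoothness. The doubling condition is sharp in the following sense: if the doubling constant may grow at small scales, however slowly, then no blind estimate attains these rates over the resulting class.

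**Keywords:** Adaptive estimation; Blind source separation; Doubling measure; Joint diagonalization; MA($\infty$); SOBI

## 1 Introduction

Blind source separation (BSS) starts from observations $x_t=\Omega z_t$, $t=1,\dots,T$, where the full-rank $p\times p$ mixing matrix $\Omega$ and the distribution of the sources $z_t$ are both unknown. The goal is to estimate the unmixing matrix $\Gamma=\Omega^{-1}$, up to the order and scales of its rows. For uncorrelated stationary sources, the standard method is SOBI (Belouchrani et al., 1997), which jointly diagonalizes autocovariance matrices at chosen lags.

Miettinen et al. (2016) derived the limiting distribution of symmetric SOBI and used it to assess the accuracy of estimated EEG components. They left the choice of lags open. Behind that problem is a more basic one. How accurately can given sources be separated, and can this accuracy be reached without knowing their spectra?

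Several methods improve on SOBI. These include quasi-likelihood (Pham and Garat, 1997), optimal weighting (Yeredor, 2000), joint diagonalization of spectral matrices (Pham, 2001), Whittle likelihood (Lee et al., 2011) and selection among lag sets (Taskinen et al., 2016). Their analyses concern parametric or otherwise regular spectra, for which the rate is $T^{-1/2}$. Under long memory, autocovariance methods can be slower (Lietzén et al., 2020). Yeredor (2010) gave the Cramér–Rao bound for Gaussian sources with arbitrary known covariance matrices. It is also well known that a source which is nearly absent from part of the data can be extracted with unusual accuracy (Pham and Cardoso, 2001).

The closest rigorous results on faster rates come from cointegration; see Stock (1987), Chen and Hurvich (2006) and Hualde and Robinson (2010). There the components may be correlated, but their spectra are assumed to follow power laws at a known frequency. To our knowledge, no blind estimate has been shown to attain the best rate when the number, positions and shapes of the spectral singularities are unknown.

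In this paper we give such an estimate for doubling spectra, and we show that the doubling condition cannot be relaxed by any unbounded factor. The criterion is that of Pham (2001), the taper is the Kolmogorov–Zhurbenko window (Zhurbenko, 1986), and the resolution is selected in the manner of Lepski (1990). The main point is that the number of frequency bands is proportional to $T$. Each band then holds a bounded number of Fourier frequencies, like the single tapered band of Chen and Hurvich (2006). The band powers are not estimated consistently, and the elements of the estimate converge at different, unknown rates. Nevertheless, not even a logarithmic factor is lost.

Section 2 gives the model and Section 3 the estimate. The main results are in Section 4. Section 5 computes the rates for spectra with zeros and poles, and Section 6 compares them with those of SOBI. Section 7 concludes, and the proofs are in the Appendix.

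## 2 Second order source separation model

Let $p\ge2$ be fixed and let $x_t=\Omega z_t$. The sources $z_1,\dots,z_p$ are stationary, with mean zero and variance one. Their spectral measures $\mu_j$ on the circle $\mathbb R/2\pi\mathbb Z$ are defined by $E(z_{jt}z_{j,t+k})=\int e^{\mathrm ik\theta}d\mu_j(\theta)$. We write $f_j$ for the density of the absolutely continuous part of $\mu_j$. We write $|\theta|$ for the distance from $\theta$ to $0$ on the circle, and $I(\theta,r)=\{\lambda:|\lambda-\theta|\le r\}$. The assumptions are as follows.

**(C1)** Either the sources are independent and Gaussian, or $z_t=\sum_{u\in\mathbb Z}\Psi_u\epsilon_{t-u}$ with diagonal $\Psi_u$ and $\sum_u\Psi_u^2=I_p$. In the latter case the $\epsilon_t$ are standardized iid vectors such that

- (a) $\operatorname{Var}g(\epsilon_t)\le C_P\,E\|\nabla g(\epsilon_t)\|^2$ for all smooth $g$ (Poincaré inequality), and
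- (b) given the other components, each component of $\epsilon_t$ has mean zero and a density whose Fisher information for location is at most a constant $\iota$.

In the Gaussian case we put $C_P=\iota=1$.

**(C2)** For $i\ne j$, the ratio $f_i/f_j$ is not almost everywhere constant on the set where $f_1,\dots,f_p$ are all positive.

**(C3)** The spectral measures are *doubling*: for some $\alpha<\infty$,
$$\mu_j(I(\theta,2r))\le2^\alpha\mu_j(I(\theta,r))\quad\text{for all }j,\ \theta\text{ and }r>0 .$$

Assumption (C1) allows independent normal, logistic or Laplace innovations. It also allows dependent innovations with density $e^{-V}$, where $V$ is even in each coordinate and its Hessian lies between two positive multiples of $I_p$. The coefficients need only be square summable.

For absolutely continuous spectra with almost everywhere positive densities, (C2) says that no two sources have the same spectrum. For Gaussian sources this is necessary for identifiability.

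Assumption (C3) holds for every measurable density that is bounded away from zero and infinity. It holds for all stationary ARMA series, invertible or not, and for the usual fractional and seasonal long memory models. It excludes spectral lines and spectral gaps.

To measure the error of a full-rank estimate $\hat\Gamma$, permute the rows of $\hat\Gamma\Omega$ so that the absolute product of the diagonal elements is maximal. Then divide each row by its diagonal element. The result has the form $I_p+\hat H$, where $\hat H=(\hat h_{ij})$ has zero diagonal. Matrices $H$ that arise in this way are called *admissible*. The $i$th estimated source is proportional to $z_i+\sum_{j\ne i}\hat h_{ij}z_j$, so $\hat h_{ij}^2$ is the usual interference-to-signal ratio.

Let $C_j$ be the covariance matrix of $(z_{j1},\dots,z_{jT})'$. It is nonsingular under (C3). Put
$$J_{ij}=J_{ij}(T)=\operatorname{tr}(C_i^{-1}C_j).$$
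For Gaussian sources this is the Fisher information for $h_{ij}$ when everything else is known. The next lemma is a consequence of the Christoffel function estimate of Mastroianni and Totik (2000). We include a proof.

**Lemma 1.** *Under (C3), for large $T$ and with constants depending only on $\alpha$,*
$$J_{ij}\asymp T\int_{-\pi}^{\pi}\frac{\mu_j(I(\theta,1/T))}{\mu_i(I(\theta,1/T))}\,d\theta .$$

## 3 BSS estimates based on band matrices

### 3.1 Joint diagonalization of band matrices

For an integer $\ell$ with $2\le\ell\le\ell_T=\lfloor\log T\rfloor$, put
$$n=\lfloor T/\ell\rfloor,\qquad B=\lfloor n/\ell\rfloor,\qquad \delta=\pi/B .$$
Define taper weights $w_t$ by
$$W(\theta)=\sum_{t=0}^{\ell(n-1)}w_te^{-\mathrm it\theta}=D_n(\theta)^\ell,\qquad D_n(\theta)=\frac1n\sum_{t=0}^{n-1}e^{-\mathrm it\theta}.$$
The tapered Fourier transform is $d(\theta)=\|W\|_2^{-1}\sum_tw_tx_{t+1}e^{-\mathrm it\theta}$. The *band matrices* are
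$$\hat S_b=\operatorname{Re}\int_{A_b}d(\theta)d(\theta)^*d\theta,\qquad A_b=[(b-1)\delta,b\delta],\quad b=1,\dots,B.$$
Each is a linear combination of the tapered autocovariance matrices at all lags. For a full-rank matrix $G=(g_1,\dots,g_p)'$, let
$$L_\ell(G)=\sum_{b=1}^B\sum_{i=1}^p\log(g_i'\hat S_bg_i)-2B\log|\det G| .$$
This criterion does not change when rows are permuted or rescaled, and no whitening constraint is imposed. Under (C1) and (C3), the $\hat S_b$ are almost surely positive definite for large $T$, so the minimum is attained.

### 3.2 Choice of the resolution

A large $\ell$ protects against spectral leakage, whereas a small $\ell$ resolves narrow features of the spectra. We use the finest resolution that is compatible with all the coarser ones.

**Definition 1.** Let $\mathcal C_\ell=\{G:L_\ell(G)\le\min L_\ell+\ell^2\}$. Let $\hat\ell$ be the smallest $\ell\ge2$ for which $\mathcal C_\ell\cap\mathcal C_{\ell+1}\cap\dots\cap\mathcal C_{\ell_T}$ is nonempty. The *adaptive estimate* $\hat\Gamma$ is any measurably chosen element of that intersection.

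The intersection is affine equivariant. Its definition uses none of the constants in (C1)–(C3).

## 4 Asymptotic properties of the estimates

We begin with a standard two-point bound, which also applies to estimates that know the source distributions.

**Theorem 1.** *Assume (C1), let $C_i$ be nonsingular, and suppose that $h=(\iota J_{ij})^{-1/2}\le1/4$. Let $\Omega_0$ have full rank and put $\Omega_1=\Omega_0(I_p+he_ie_j')$. Then every estimate satisfies, under at least one of $\Omega_0$ and $\Omega_1$,*
$$P\Big(|\hat h_{ij}|\ge h/2\ \text{ or }\ \max_{r,s}|\hat h_{rs}|>1/4\Big)\ge1/4 .$$

Our main result is that the adaptive estimate attains this rate for all elements at once.

**Theorem 2.** *Under (C1)–(C3), the adaptive estimate satisfies*
$$\hat h_{ij}=O_p\big(J_{ij}^{-1/2}\big)\qquad\text{for all }i\ne j .$$
*Moreover $\liminf J_{ij}/T>0$, so the estimate is at least root-$T$ consistent.*

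**Remark 1.** The spectra may depend on $T$, provided that $\alpha$, $C_P$ and $\iota$ stay fixed and the $\mu_j$ converge in total variation to limits satisfying (C2). The proof is unchanged. Theorem 2 therefore also covers deep spectral valleys, such as $f_1(\theta)\propto|\theta|^4+\sigma_T^2$ with $\sigma_T\to0$.

**Remark 2.** An unknown location vector can be removed by differencing the data. This multiplies each $\mu_j(I(\theta,r))$, $r\le\pi$, by a factor of order $(|\theta|+r)^2$. Hence (C1)–(C3) are preserved and, by Lemma 1, so is the order of $J_{ij}$.

The next theorem shows that the doubling condition is not an artifact of the method. Consider two independent Gaussian sources in the easier model
$$x_{1t}=z_{1t}+\beta z_{2t},\qquad x_{2t}=z_{2t}.\tag{1}$$

**Theorem 3.** *Consider model (1).*

*(i) If $C_1$ is nonsingular and known, the generalized least squares estimate of $\beta$ has error $O_p(J_{12}^{-1/2})$, whatever the spectra.*

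*(ii) Let $\varphi:(0,\infty)\to[1,\infty)$ be nonincreasing, with $\varphi(r)\to\infty$ as $r\to0$. For every sequence of estimates $\hat\beta_T$, there are a number $\beta$ and absolutely continuous spectra, none depending on $T$, such that (C2) holds,*
$$\mu_j(I(\theta,2r))\le C\varphi(r)\,\mu_j(I(\theta,r))\quad\text{for all }j,\theta,r\tag{2}$$
*with an absolute constant $C$, and $J_{12}^{1/2}(\hat\beta_T-\beta)$ is not bounded in probability.*

In model (1), a consistent estimate of $\Gamma$ yields an estimate of $\beta$ with $\beta-\hat\beta=\hat h_{12}$, with probability tending to one. Thus no consistent blind estimate has the rate of Theorem 2 throughout the class (2).

The rates in Theorem 2 are unknown to the user, but conservative error bounds can be read from the data. Let $\hat\Gamma_\ell=(\hat\gamma_1,\dots,\hat\gamma_p)'$ minimize $L_\ell$. Scale its rows so that the estimated sources have unit sample second moments, label them as in the definition of $\hat H$, and put
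$$\hat J_{ij}=\sum_{b=1}^B\frac{\hat\gamma_j'\hat S_b\hat\gamma_j}{\hat\gamma_i'\hat S_b\hat\gamma_i}.$$

**Theorem 4.** *Under (C1)–(C3), the errors of $\hat\Gamma_\ell$ satisfy*
$$\lim_{\ell\to\infty}\liminf_{T\to\infty}P\big(|\hat h_{ij}|\le\hat J_{ij}^{-1/2}\text{ for all }i\ne j\big)=1 .$$
*For every sufficiently large fixed $\ell$, both $\hat h_{ij}$ and $\hat J_{ij}^{-1/2}$ are $O_p(J_{ij}^{-1/2})$.*

## 5 An example: spectra with zeros and poles

Suppose that the spectra are absolutely continuous, with
$$f_j(\theta)\asymp\prod_{k=1}^m|\theta-\theta_k|^{a_{jk}},\qquad a_{jk}>-1,\tag{3}$$
for distinct frequencies $\theta_1,\dots,\theta_m$. The number $m$, the frequencies and the exponents are all unknown. The bounded factor hidden in (3) need only be measurable.

For $r\le\pi$ we then have $\mu_j(I(\theta,r))\asymp r\prod_k(|\theta-\theta_k|+r)^{a_{jk}}$. So (C3) holds, and Lemma 1 gives the following rates.

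**Corollary 1.** *Assume (C1), (C2) and (3), and let $a=\max_k(a_{ik}-a_{jk})$. The optimal rate for $\hat h_{ij}$, which the adaptive estimate attains, is*
$$T^{-1/2}\ \text{ if }a<1,\qquad(T\log T)^{-1/2}\ \text{ if }a=1,\qquad T^{-a/2}\ \text{ if }a>1 .$$

There may also be infinitely many singularities. Let $F$ be a symmetrically placed middle-thirds Cantor set, of dimension $s=\log2/\log3$. Let $f_i(\theta)\asymp\operatorname{dist}(\theta,F)^a$ with $a>1-s$, and let $z_j$ be white noise. Then $\mu_i(I(\theta,r))\asymp r(r+\operatorname{dist}(\theta,F))^a$, and the optimal rate is $T^{-(a+s)/2}$.

## 6 Efficiency comparisons

Every version of SOBI diagonalizes the sample covariance matrix $(s_{ij})=T^{-1}\sum_tx_tx_t'$ exactly. Cardoso (1994) observed that this constraint limits accuracy, and it also appears in the expansions of Miettinen et al. (2016). In the present setting it can change the rate.

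Take $p=2$, $\Omega=I_2$ and Gaussian sources. The constraint reads
$$\hat h_{21}s_{11}+\hat h_{12}s_{22}+(1+\hat h_{12}\hat h_{21})s_{12}=0 .$$
It follows that
$$\max(|\hat h_{12}|,|\hat h_{21}|)\ge\min\Big\{\frac12,\ \frac{3|s_{12}|}{4(s_{11}+s_{22})}\Big\}.$$
The Gaussian bilinear form $s_{12}$ satisfies $Es_{12}^4\le9(Es_{12}^2)^2$. By the Paley–Zygmund inequality, $|s_{12}|$ exceeds half of its standard deviation with probability at least $1/16$. This standard deviation is therefore a lower bound for the rate of SOBI with any set of lags, however large and however chosen.

Table 1 compares the rates in two models:

- (a) MA($r$) sources with $f_1\propto|1-e^{\mathrm i\theta}|^{2r}$ and $f_2\propto|1+e^{\mathrm i\theta}|^{2r}$, where $r\ge1$;
- (b) fractionally integrated noises with distinct memory parameters $d_1,d_2\in(0,1/2)$ and $d_1+d_2>1/2$.

**Table 1.** Rates for $\max(|\hat h_{12}|,|\hat h_{21}|)$.

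| | model (a) | model (b) |
|---|---|---|
| SOBI with any lags, at best | $T^{-1/2}$ | $T^{-(1-d_1-d_2)}$ |
| adaptive estimate | $T^{-r}$ | $T^{-1/2}$ |
| lower bound with known spectra | $T^{-r}$ | $T^{-1/2}$ |

## 7 Concluding remarks

Under (C1)–(C3), ignorance of the spectra costs nothing in the rate of any element of the unmixing matrix estimate. This fails once the doubling constant is allowed to diverge. The optimal rates cannot in general be obtained by selecting lags for SOBI, since prewhitening alone may cost an arbitrary power of $T$.

The results concern rates for fixed $p$, and we do not claim efficient constants. Definition 1 involves global optimization of nonconvex criteria, whose computational cost we have not studied. Theorem 3 is a statement about classes of spectra, and it does not exclude adaptation within particular non-doubling families. The best blind rate for band-limited sources is not determined here.

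## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $T$ or $\ell$, and $T$ is taken large. By (C1), the vector $z_j=(z_{j1},\dots,z_{jT})'$ can be written as $\Phi_j\epsilon_j$ with $\Phi_j\Phi_j'=C_j$. Here $\epsilon_j$ is the $j$th innovation sequence, or a standard normal vector in the Gaussian case. Given the other $\epsilon_k$, its coordinates are independent and centered, with Fisher information at most $\iota$. In particular their conditional densities are bounded by $\sqrt\iota$.

### Proof of Theorem 1

Passing from $\Omega_0$ to $\Omega_1$ replaces $z_i$ by $z_i+hz_j=\Phi_i(\epsilon_i+a)$, where $a=h\Phi_i'C_i^{-1}z_j$. We have $E\|a\|^2=h^2J_{ij}$.

A density $q$ with Fisher information at most $\iota$ satisfies $\int(\sqrt{q(y-u)}-\sqrt{q(y)})^2dy\le\iota u^2/4$. Condition on the other innovation sequences and use the subadditivity of the squared Hellinger distance over products. The squared Hellinger distance between the two laws of the data is then at most $\iota h^2J_{ij}/4=1/4$. Their total variation distance is thus at most $1/2$.

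Suppose that $\max|\hat h_{rs}|\le1/4$ when the error is computed with $\Omega_0$. Then the same row permutation is used with $\Omega_1$, and $\hat h_{ij}$ increases by exactly $h$. The two events $\{|\hat h_{ij}|<h/2,\ \max|\hat h_{rs}|\le1/4\}$, computed with $\Omega_0$ and with $\Omega_1$, are therefore disjoint. Their respective probabilities sum to at most $3/2$. ∎

### Proof of Lemma 1

For $n\ge2$ and $|\theta|\le\pi$, the Dirichlet kernel satisfies the elementary bounds
$$1-\frac{n^2\theta^2}{12}\le|D_n(\theta)|^2\le\frac1{1+cn^2\theta^2},\qquad|D_n(\theta)|\le\frac\pi{n|\theta|}.\tag{4}$$
If $\mu$ is doubling, there is $\gamma=\gamma(\alpha)>0$ such that, for $a\ge1$ and $r\le\pi$,
$$\mu(I(\theta,ar))\le(2a)^\alpha\mu(I(\theta,r)),\qquad\mu(I(\theta,r/a))\le Ca^{-\gamma}\mu(I(\theta,r)).\tag{5}$$
For the second inequality, note that if $3r\le\pi$, then $I(\theta,3r)\setminus I(\theta,r)$ contains an arc of radius $r/2$. This arc has mass at least $c\mu(I(\theta,r))$, and we iterate. Summing over dyadic annuli, (4) and (5) give
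$$\int|D_n(\theta-\lambda)|^kd\mu(\lambda)\le C\mu(I(\theta,\pi/n)),\qquad k\ge\alpha+1.\tag{6}$$

Let $\mathcal K_\mu(\theta)=\sup_P|P(\theta)|^2/\int|P|^2d\mu$, where $P$ ranges over the nonzero polynomials $\sum_{t=1}^Ta_te^{\mathrm it\theta}$. With $e(\theta)=(e^{\mathrm it\theta})_{t=1}^T$, we have $\mathcal K_{\mu_i}(\theta)=e(\theta)^*C_i^{-1}e(\theta)$. Hence
$$J_{ij}=\int\mathcal K_{\mu_i}\,d\mu_j.\tag{7}$$
Write $m(\theta)=\mu(I(\theta,1/T))$. We claim that
$$\mathcal K_\mu(\theta)\asymp1/m(\theta).\tag{8}$$

Put $k=\lceil\alpha\rceil+1$. For the lower bound, take $P$ with $|P(\lambda)|=|D_{\lfloor T/k\rfloor}(\theta-\lambda)|^k$ and use (5) and (6).

For the upper bound, fix $P$ and choose $\theta_0$ with $|P(\theta_0)|^2m(\theta_0)\ge\frac12\sup|P|^2m$. By (5),
$$|P(\theta)|^2\le C|P(\theta_0)|^2(1+T|\theta-\theta_0|)^\alpha .$$
So $P(\theta)D_T(\theta-\theta_0)^k$ is a trigonometric polynomial of degree at most $(k+1)T$ that is bounded by $C|P(\theta_0)|$. By Bernstein's inequality, its modulus is at least $|P(\theta_0)|/2$ on $I(\theta_0,c/T)$. The same holds for $|P|$, because $|D_T|\le1$. Using (5) again, we get $\int|P|^2d\mu\ge c\sup|P|^2m$, which proves (8).

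Finally, $m(\theta)\asymp m(\lambda)$ for $|\theta-\lambda|\le1/T$. The lemma follows from (7), (8) and Fubini's theorem. ∎

### Proof of Theorem 2

By equivariance we may take $\Omega=I_p$. Regard $L^2(A_b;\mathbb C)$ as a real Hilbert space. Define
$$v_{jb}=E(\hat S_b)_{jj},\qquad\rho_{ijb}=v_{jb}/v_{ib},\qquad Y_{jb}=v_{jb}^{-1/2}\,d_j|_{A_b}.$$
Let $Y=(Y_{jb})_{j,b}$ be the corresponding element of the orthogonal direct sum. Each $Y_{jb}$ has total variance one. The first step shows that the variance of $Y$ is small in every single direction.

**Lemma 2.** *For $\max(5,\alpha+1)\le\ell\le\ell_T$, we have $v_{jb}\asymp\mu_j(A_b)$, and the covariance operator of $Y$ has norm at most $\tau_\ell=C\ell^{-\gamma}$.*

*Proof.* By (4) and Bernoulli's inequality, $\|W\|_2^2\ge4/(n\sqrt\ell)$ and $\|W\|_1\le C/(n\sqrt\ell)$. Let $K=|W|^2/\|W\|_2^2$, which is a probability density. Since $\pi/n\le\delta/\ell$, (4) gives
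$$\int_{|\theta|>r\delta}K(\theta)\,d\theta\le(\ell r)^{1-2\ell},\qquad r>0.\tag{9}$$

We have $v_{jb}=\int\{\int_{A_b}K(\theta-\lambda)d\theta\}d\mu_j(\lambda)$. The inner integral is at most one. By (9), it is at least $1/2$ on the middle half of $A_b$, and at most $(\ell r)^{1-2\ell}$ at distance $r\delta$ from $A_b$. With (5), this proves $v_{jb}\asymp\mu_j(A_b)$.

The sources are uncorrelated, so it is enough to bound the covariance for each $j$. Put $v(\theta)=v_{jb}$ on $A_b$, and let $g\in L^2([0,\pi];\mathbb C)$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
E\Big|\int g\,v^{-1/2}d_j\,d\theta\Big|^2
&=\|W\|_2^{-2}\int\Big|\int g(\theta)v(\theta)^{-1/2}W(\theta-\lambda)\,d\theta\Big|^2d\mu_j(\lambda)\\
&\le\frac{\|W\|_1}{\|W\|_2^2}\int\frac{|g(\theta)|^2}{v(\theta)}\int|W(\theta-\lambda)|\,d\mu_j(\lambda)\,d\theta .
\end{aligned}
$$
The leading factor is bounded. By (6) and (5), the last inner integral is at most $C\mu_j(I(\theta,\delta/\ell))\le C\ell^{-\gamma}v(\theta)$. ∎

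Let $R_b$ be the Gram matrix of $Y_{1b},\dots,Y_{pb}$, so that $ER_b=I_p$. For $i\ne j$, define
$$c_{ijb}=\frac{(R_b)_{ij}}{(R_b)_{ii}},\qquad\eta_b=\frac{\lambda_{\max}(R_b)}{\lambda_{\min}(R_b)}-1,\qquad\xi_b=\eta_b+\eta_b^3 .$$

**Lemma 3.** *If $\tau_\ell$ is below a constant that depends only on $p$, then $Ec_{ijb}=0$ and $E\xi_b\le C\sqrt{\tau_\ell}$. Moreover, for all real numbers $a_b$,*
$$\operatorname{Var}\Big(\sum_ba_bc_{ijb}\Big)+\operatorname{Var}\Big(\sum_ba_b\xi_b\Big)\le C\tau_\ell\sum_ba_b^2 .$$

*Proof.* The element $Y$ is the image of the innovations under a linear map of norm at most $\sqrt{\tau_\ell}$. The Poincaré inequality tensorizes, so
$$\operatorname{Var}F(Y)\le C_P\tau_\ell\,E\|\nabla F(Y)\|^2.\tag{10}$$
In particular $E\|R_b-I_p\|^2\le C\tau_\ell$. Inequality (10) also gives exponential tails for the Lipschitz functions $\|Y_{jb}\|$. Hence every moment of $\operatorname{tr}R_b$ is bounded.

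For the inverse we use the following result of Rudelson and Vershynin (2015). Let $X$ have finitely many independent coordinates with uniformly bounded densities. Let $A$ be a matrix and $r=\lfloor\|A\|_{HS}^2/\|A\|^2\rfloor$. Then
$$\sup_yP(\|AX-y\|\le t\|A\|_{HS})\le(Ct)^{r/2},$$
where $C$ depends only on the density bound.

We have $\operatorname{tr}R_b^{-1}=\sum_j\Delta_j^{-2}$, where $\Delta_j$ is the distance from $Y_{jb}$ to the span of the other $Y_{kb}$. Given the other innovation sequences, $\Delta_j=\|A\epsilon_j\|$ with $\|A\|^2\le\tau_\ell$ and $\|A\|_{HS}^2\ge1-(p-1)\tau_\ell>1/2$. Condition also on all but finitely many coordinates of $\epsilon_j$, retaining a squared Hilbert–Schmidt norm of at least $1/2$. The quoted result then bounds $E\Delta_j^{-40}$ when $\tau_\ell$ is small. Therefore
$$E\kappa_b^{20}\le C,\qquad\kappa_b=1+\operatorname{tr}R_b+\operatorname{tr}R_b^{-1}.$$

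Given the other sources, $Y_{jb}$ has mean zero, so $Ec_{ijb}=0$. Also $\xi_b\le C\|R_b-I_p\|\kappa_b^5$, and the Cauchy–Schwarz inequality gives $E\xi_b\le C\sqrt{\tau_\ell}$.

Both $c_{ijb}$ and $\xi_b$ depend only on the $b$th block of $Y$. Their values and gradients are bounded by $C\kappa_b^7$; for $\xi_b$, use that singular values are 1-Lipschitz. A smooth truncation of $\kappa_b$ therefore justifies applying (10) to the two sums. Gradients belonging to different blocks are orthogonal, and the variance bound follows. ∎

Next consider the deterministic functions
$$Q(H)=\sum_{i,b}\log\Big(1+\sum_{j\ne i}h_{ij}^2\rho_{ijb}\Big),\qquad M(H)=Q(H)-2B\log|\det(I_p+H)|,$$
and put $J^*_{ij}=\sum_b\rho_{ijb}$.

**Lemma 4.** *There is $c_0\in(0,1]$ such that, for large $T$ and all $2\le\ell\le\ell_T$, we have $M(H)\ge c_0Q(H)$ for every admissible $H$. Also $J^*_{ij}\ge cB$.*

*Proof.* Let $\phi_j=v_{jb}/\delta$ on $A_b$. This is the band average of $K*\mu_j$. By (9), $\phi_j\to f_j$ in Lebesgue measure on $[0,\pi]$, uniformly in $\ell$. Indeed, the contribution of the absolutely continuous part converges in $L^1$. All but an arbitrarily small mass of the singular part eventually stays in a neighbourhood of a compact null set. The bound $J_{ij}^*\ge cB$ follows from this convergence and (C2).

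By (C2) and symmetry, there is a set $E_0\subset[0,\pi]$ on which all $f_j$ are bounded away from zero and infinity and no two are proportional. Choose $E_T\subset E_0$ such that the measure of $E_0\setminus E_T$ and $\max_j\sup_{E_T}|\phi_j-f_j|$ both tend to zero.

Let $U$ be $I_p+H$ with its rows scaled to unit length. Then $M(H)/B$ is the average over $[0,\pi]$ of $-\log\det R(\theta)$, where $R(\theta)$ is the correlation matrix of $U\operatorname{diag}(\phi(\theta))U'$. A correlation matrix satisfies $\det R\le1-R_{rs}^2$ for $r\ne s$. Hence
$$\frac{M(H)}B\ge c\,q_T(U),\qquad q_T(U)=\int_{E_T}\big\|\operatorname{off}\big(U\operatorname{diag}(\phi)U'\big)\big\|^2d\theta,$$
where $\operatorname{off}$ sets the diagonal to zero. The coefficients of the polynomial $q_T$ converge to those of the polynomial $q$ defined in the same way from $E_0$ and $f$.

The matrix $U$ lies in the compact set $\mathcal U$ of matrices with unit rows and a nonnegative diagonal whose product is maximal, in absolute value, among row permutations. Suppose that $U\in\mathcal U$ and $q(U)=0$. Put $F_\theta=\operatorname{diag}(f(\theta))$. For almost all $\theta\in E_0$, the matrix $UF_\theta U'$ is diagonal with positive diagonal. So $U$ is invertible, and $UF_\theta F_{\theta'}^{-1}U^{-1}$ is diagonal for almost all $\theta,\theta'\in E_0$. If some row of $U$ had nonzero elements in columns $i$ and $j$, then $f_i/f_j$ would be constant on $E_0$. It follows that $U=I_p$.

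Near $I_p$, the $(r,s)$ element of $U\operatorname{diag}(\phi)U'$, $r\ne s$, equals $h_{rs}\phi_s+h_{sr}\phi_r+O(\|H\|^2)$, uniformly on $E_T$. Since $f_r$ and $f_s$ are linearly independent on $E_0$, we get $q_T(U)\ge c\|H\|^2$ in a fixed neighbourhood of $I_p$. Outside it, $q_T\ge c$ by compactness. Thus
$$M(H)\ge cB\min(1,\|H\|^2).$$

Admissibility gives $|\det(I_p+H)|\le p!$. Hadamard's inequality gives $2\log|\det(I_p+H)|\le\sum h_{ij}^2$. Therefore $Q(H)\le M(H)+CB\min(1,\|H\|^2)\le CM(H)$. ∎

The key step is the following bound, which holds simultaneously at all scales.

**Lemma 5.** *There is $\ell_0$ such that the following holds for large $T$, all $\ell_0\le\ell\le\ell_T$ and all $t>0$. With probability at least $1-C\tau_\ell/t$,*
$$L_\ell(I_p+H)-L_\ell(I_p)\ge\frac{c_0}2\,(Q(H)-t)\quad\text{for every admissible }H.$$

*Proof.* Let $u_{ib}$ be the vector with coordinates $h_{ij}\sqrt{\rho_{ijb}}$ for $j\ne i$, and with $i$th coordinate zero. Then
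$$L_\ell(I_p+H)-L_\ell(I_p)=M(H)+\sum_{i,b}r_{ib}(u_{ib}),\qquad r_{ib}(u)=\log\frac{(e_i+u)'R_b(e_i+u)}{(1+\|u\|^2)(R_b)_{ii}}.$$
We claim that, for all $u\perp e_i$,
$$|r_{ib}(u)|\le\xi_b,\qquad\Big|r_{ib}(u)-2\sum_{j\ne i}c_{ijb}u_j\Big|\le7\xi_b\|u\|^2.\tag{11}$$

To prove this, write $R_b=(R_b)_{ii}(I_p+F)$. Then $F_{ii}=0$, $F_{ij}=c_{ijb}$ and $\|F\|\le\eta_b$. We have $r_{ib}(u)=\log(1+y)$, where
$$y=\frac{2e_i'Fu+u'Fu}{1+\|u\|^2},\qquad\frac1{1+\eta_b}\le1+y\le1+\eta_b .$$
This gives the first bound in (11), and also the second when $\|u\|\ge1$. When $\|u\|\le1$, combine the inequalities
$$|y|\le3\eta_b\|u\|,\qquad|y-2e_i'Fu|\le3\eta_b\|u\|^2,\qquad|\log(1+y)-y|\le(1+\eta_b)y^2/2 .$$

Now fix $s>0$ and define the deterministic quantities
$$a_{ij}=\sup\Big\{a:\sum_b\min(1,a^2\rho_{ijb})\le s\Big\}\in(0,\infty],\qquad\omega_{ib}=\sum_{j\ne i}\min(1,a_{ij}^2\rho_{ijb}).$$
Let $\mathcal B_i$ be the set of bands $b$ with $a_{ij}^2\rho_{ijb}\le1$ for all $j\ne i$.

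Suppose that $Q(H)\le s/2$. Since $\min(1,y)\le2\log(1+y)$ for $y\ge0$, we have $|h_{ij}|\le a_{ij}$. Thus $\|u_{ib}\|^2\le\omega_{ib}$ on $\mathcal B_i$, while $\omega_{ib}\ge1$ outside $\mathcal B_i$. Apply the second bound in (11) on $\mathcal B_i$ and the first outside it. This gives
$$\sup_{Q(H)\le s/2}\Big|\sum_{i,b}r_{ib}(u_{ib})\Big|\le Z_s:=2\sum_{i\ne j}\Big|\sum_{b\in\mathcal B_i}a_{ij}\sqrt{\rho_{ijb}}\,c_{ijb}\Big|+7\sum_{i,b}\omega_{ib}\xi_b .$$

By construction,
$$\sum_{b\in\mathcal B_i}a_{ij}^2\rho_{ijb}\le s,\qquad\sum_b\omega_{ib}\le ps,\qquad\sum_b\omega_{ib}^2\le p^2s .$$
Lemma 3 therefore gives $Z_s\le C\sqrt{\tau_\ell}\,s+Z_s'$ with $E(Z_s')^2\le C\tau_\ell s$. Choose $\ell_0$ so that Lemmas 2 and 3 apply and $C\sqrt{\tau_\ell}\le c_0/16$ for $\ell\ge\ell_0$. By Chebyshev's inequality,
$$P(Z_s>c_0s/8)\le C\tau_\ell/s .$$

Sum this bound over $s=2t,4t,8t,\dots$. The total is at most $C\tau_\ell/t$. For any $H$, the smallest of these $s$ with $Q(H)\le s/2$ satisfies $s\le4\max(Q(H),t)$. Outside the exceptional event we thus have $|\sum_{i,b}r_{ib}(u_{ib})|\le\frac{c_0}2\max(Q(H),t)$ for all $H$. Lemma 4 completes the proof. ∎

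We now finish the proof of Theorem 2. Since $1+\sum y_b\le\prod(1+y_b)$ for $y_b\ge0$,
$$h_{ij}^2J^*_{ij}\le e^{Q(H)}-1.\tag{12}$$
For fixed $\ell\ge\ell_0$ we have $\delta\asymp1/T$. Lemmas 1 and 2, together with (5) and the symmetry of the spectra, then give
$$J^*_{ij}\asymp J_{ij},\tag{13}$$
where the constants now depend on $\ell$. By Lemma 4, this proves $\liminf J_{ij}/T>0$.

Let $\varepsilon>0$, and apply Lemma 5 with $t=\ell^2$. Since $\sum\ell^{-2}<\infty$, there is a fixed $\ell_1\ge\ell_0$ such that, with probability at least $1-\varepsilon$, its conclusion holds for all $\ell_1\le\ell\le\ell_T$.

On this event $\min L_\ell\ge L_\ell(I_p)-\ell^2$, so $I_p\in\mathcal C_\ell$ for all these $\ell$. Hence $\hat\ell\le\ell_1$ and $\hat\Gamma\in\mathcal C_{\ell_1}$. In particular $L_{\ell_1}(I_p+\hat H)\le L_{\ell_1}(I_p)+\ell_1^2$. At level $\ell_1$, Lemma 5 now gives $Q(\hat H)\le\ell_1^2(1+2/c_0)$. By (12) and (13), $\hat h_{ij}^2J_{ij}$ is bounded on this event by a constant that does not depend on $T$. ∎

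### Proof of Theorem 3

(i) Given $z_2$, the error is normal with mean zero and variance $1/V$, where $V=z_2'C_1^{-1}z_2$. The ratio $V/J_{12}$ is a convex combination of $\chi_1^2$ variables. By Jensen's inequality, $E(V/J_{12})^{-1/4}\le E(\chi^2_1)^{-1/4}<\infty$, and the claim follows.

(ii) We give the second source narrow peaks near both $0$ and $\pi$, and the first source a peak near only one of them. An estimate that knows the spectra can use the uncontaminated frequency. A blind estimate cannot tell which frequency that is.

*Construction.* Choose $r_k\downarrow0$ with $r_k\le1$ and $\varphi(r_k)\ge\sum_{l\le k}l^{12}$. Choose integers $4\le T_1<T_2<\cdots$ with
$$k^2/T_k\le2^{-k}r_k^5,\qquad\sum_{l>k}l^2/T_l\le T_k^{-6}.$$
We also require $T_k$ to exceed the constants $C_k'$ below, which depend only on $T_1,\dots,T_{k-1}$.

Let $q_k$ be the uniform probability density on $\{1\le k^2T_k|\theta|\le2\}$. For $\sigma\in\{0,1\}^{\mathbb N}$, put
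$$f_1(\theta)=\sin^4\theta+\sum_k\frac{k^2}{T_k^5}\,q_k(\theta-\pi\sigma_k),\qquad f_2(\theta)=1+\sum_k\frac{k^2}{T_k}\{q_k(\theta)+q_k(\theta-\pi)\}.$$
Condition (C2) holds. The total masses do not depend on $\sigma$, and rescaling the sources leaves $J_{12}(\hat\beta-\beta)^2$ unchanged. We may therefore work with these unnormalized densities.

Let $\nu_1$ and $\nu_2$ have densities $\sin^4\theta$ and $1$. They are doubling, and $\nu_j(I(\theta,r))\ge cr^5$ for $r\le\pi$. The $k$th peaks have density at most $Ck^{12}$ times that of $\nu_j$. Hence the peaks with $r_k\ge r$ contribute at most $C\varphi(r)\nu_j(I(\theta,2r))$ to $\mu_j(I(\theta,2r))$. The remaining peaks have total mass at most $2r^5$. This proves (2).

*The information is large.* Let $T=T_k$ and $\theta^*=\pi(1-\sigma_k)$. Take $P$ with $|P(\theta)|=|D_{\lfloor T/3\rfloor}(\theta-\theta^*)|^3$. By (4), the contributions to $\int|P|^2d\mu_1$ are at most

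- $CT^{-5}$ from $\nu_1$,
- $C_k'T^{-6}$ from the earlier peaks,
- $Ck^2T^{-11}$ from the $k$th peak, and
- $T^{-6}$ from the later peaks.

On the $k$th peak of $f_2$ near $\theta^*$ we have $|P|^2\ge1/2$, and so $\mathcal K_{\mu_1}\ge cT^5$ there. By (7), for large $k$ and every $\sigma$,
$$J_{12}(T_k)\ge ck^2T_k^4.\tag{14}$$

*Reduction to atoms.* Write each source as a sum of independent Gaussian components, one for $\nu_j$ and one for each peak. Let $\|\cdot\|_j$ be the Mahalanobis norm of the $\nu_j$ component on $T$ observations. By (8), $\mathcal K_{\nu_1}\le CT^5$ and $\mathcal K_{\nu_2}\le CT$. By (7), the sum of the later peak components has expected squared norm at most $C/T$.

Replace a $k$th peak component $(y_t)$ by the constant series $y_0$ if the peak is near $0$, and by $(-1)^ty_0$ if it is near $\pi$. By duality and Bernstein's inequality,
$$\|e(\theta)-e(\theta')\|_j^2\le T^2|\theta-\theta'|^2\sup\mathcal K_{\nu_j}.$$
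So the replacement error has expected squared norm at most $Ck^{-2}$.

Shifting a Gaussian vector changes its law, in total variation, by at most the Mahalanobis norm of the shift. Up to a total variation error that tends to zero uniformly in $\beta$ and $\sigma$, we may therefore assume that
$$z_1=\tilde z_1+kT^{-5/2}\zeta\,\mathbf 1_{\sigma_k},\qquad z_2=\tilde z_2+kT^{-1/2}(\zeta_0\mathbf 1_0+\zeta_1\mathbf 1_1).$$
Here $\mathbf 1_a=((-1)^{at})_{t=1}^T$, the variables $\zeta,\zeta_0,\zeta_1$ are standard normal, and $\tilde z_j$ consists of the $\nu_j$ component and the earlier peaks. All five are independent.

Let $\tilde C$ be the covariance matrix of $\tilde z_1$. By (7) and (8),
$$E(\tilde z_2'\tilde C^{-1}\tilde z_2)\le E\|\tilde z_2\|_1^2\le CT^4+C_k'T\le CT^4.$$

*The error is large.* Let $\beta$ be uniform on $[0,1]$, and let the $\sigma_l$ be independent fair bits. Condition on $\sigma_1,\dots,\sigma_{k-1}$, $\tilde z_2$, $\zeta_0$ and $\zeta_1$. With probability at least $c$, we have $\zeta_0,\zeta_1\in[1,2]$ and $\tilde z_2'\tilde C^{-1}\tilde z_2\le CT^4$. We work on this event.

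For $(\beta,\zeta)\in[0,1/2]\times[1,2]$, put
$$s=\zeta/\zeta_0\in[1/2,2],\qquad\beta'=\beta+sT^{-2},\qquad\zeta'=-s\zeta_1 .$$
Compare the configurations $(\beta,\zeta,\sigma_k=0)$ and $(\beta',\zeta',\sigma_k=1)$. Under both, $x_2$ is the same and $x_1$ is Gaussian with covariance $\tilde C$. The two means differ by exactly $sT^{-2}\tilde z_2$, which has bounded Mahalanobis norm. Since $\beta'-\beta\ge T^{-2}/2$, the two probabilities of an error of at least $T^{-2}/4$ sum to at least $c$.

The linear map $(\beta,\zeta)\mapsto(\beta',\zeta')$ has absolute determinant $\zeta_1/\zeta_0\in[1/2,2]$. The prior density is bounded below on the rectangle and on its image. Integrating over the rectangle, we find that
$$\pi_k(\beta,\sigma)=P_{\beta,\sigma}\big(|\hat\beta_{T_k}-\beta|\ge T_k^{-2}/4\big)$$
has prior mean at least $c$ for all large $k$. By the reverse Fatou lemma, $\limsup_k\pi_k(\beta,\sigma)>0$ for some $(\beta,\sigma)$. By (14), $J_{12}(T_k)^{1/2}T_k^{-2}\to\infty$, and (ii) follows. ∎

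### Proof of Theorem 4

Fix $\ell\ge\ell_0$. For a minimizer of $L_\ell$, Lemma 5 gives
$$P(Q(\hat H)>t)\le C\tau_\ell/t.\tag{15}$$
By (12) and (13), $\hat h_{ij}=O_p(J_{ij}^{-1/2})$.

The sample second moment matrix of $z$ converges to $I_p$ in probability. For linear processes this is the ergodic theorem. For Gaussian sources it follows from Wiener's lemma, since the spectra have no atoms by (5). Hence the diagonal elements of $\hat\Gamma_\ell\Omega$ tend to one in absolute value.

If the rows are instead scaled to have unit diagonal, the $b$th term of $\hat J_{ij}$ lies within a factor $e^{Q(\hat H)}(1+\eta_b)$ of $\rho_{ijb}$. Let $\bar\eta=\sum_b\rho_{ijb}\eta_b/J^*_{ij}$. Lemma 3 gives $E\bar\eta\le C\sqrt{\tau_\ell}$. Using Jensen's inequality for the lower bound, we obtain
$$\frac{e^{-Q(\hat H)}}{1+\bar\eta}\le(1+o_p(1))\frac{\hat J_{ij}}{J^*_{ij}}\le e^{Q(\hat H)}(1+\bar\eta).$$
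The lower bound, (13) and (15) give $\hat J_{ij}^{-1}=O_p(J_{ij}^{-1})$.

Finally take $t=\sqrt{\tau_\ell}$ in (15). With probability at least $1-C\sqrt{\tau_\ell}-o(1)$, the upper bound and (12) give $\hat h_{ij}^2\hat J_{ij}\le3e^t(e^t-1)$ for all $i\ne j$. This is below one for large $\ell$. ∎

## References

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Trans. Signal Process.* 45, 434–444.

Cardoso, J.-F. (1994). On the performance of orthogonal source separation algorithms. *Proc. EUSIPCO*, 776–779.

Chen, W. W. and Hurvich, C. M. (2006). Semiparametric estimation of fractional cointegrating subspaces. *Ann. Statist.* 34, 2939–2979.

Hualde, J. and Robinson, P. M. (2010). Semiparametric inference in multivariate fractionally cointegrated systems. *J. Econometrics* 157, 492–511.

Lee, S., Shen, H., Truong, Y., Lewis, M. and Huang, X. (2011). Independent component analysis involving autocorrelated sources with an application to functional magnetic resonance imaging. *J. Amer. Statist. Assoc.* 106, 1009–1024.

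Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Lietzén, N., Viitasaari, L. and Ilmonen, P. (2020). Modeling temporally uncorrelated components for complex-valued stationary processes. arXiv:2003.04199.

Mastroianni, G. and Totik, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.* 16, 37–71.

Miettinen, J., Illner, K., Nordhausen, K., Oja, H., Taskinen, S. and Theis, F. J. (2016). Separation of uncorrelated stationary time series using autocovariance matrices. *J. Time Ser. Anal.* 37, 337–354. arXiv:1405.3388.

Pham, D.-T. (2001). Blind separation of instantaneous mixture of sources via the Gaussian mutual information criterion. *Signal Process.* 81, 855–870.

Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.* 49, 1837–1848.

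Pham, D.-T. and Garat, P. (1997). Blind separation of mixture of independent sources through a quasi-maximum likelihood approach. *IEEE Trans. Signal Process.* 45, 1712–1725.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015, 9594–9617.

Stock, J. H. (1987). Asymptotic properties of least squares estimators of cointegrating vectors. *Econometrica* 55, 1035–1056.

Taskinen, S., Miettinen, J. and Nordhausen, K. (2016). A more efficient second order blind identification method for separation of uncorrelated stationary time series. *Statist. Probab. Lett.* 116, 21–26.

Yeredor, A. (2000). Blind separation of Gaussian sources via second-order statistics with asymptotically optimal weighting. *IEEE Signal Process. Lett.* 7, 197–200.

Yeredor, A. (2010). Blind separation of Gaussian sources with general covariance structures: bounds and optimal estimation. *IEEE Trans. Signal Process.* 58, 5057–5068.

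Zhurbenko, I. G. (1986). *The Spectral Analysis of Time Series.* North-Holland, Amsterdam.
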